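# RANDOMIZED NETWORK APPROXIMATION OF CONTINUOUS MINIMUM COST PATHS WITH POSITIVE HÖLDER COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Length-Constrained Minimum Cost Path Problem (C-LCMCPP) asks for a path of bounded length, in a compact convex domain of $\mathbb R^d$, along which the integral of a cost function $F$ is least. We ask how often $F$ must be evaluated to find a feasible path within $\epsilon$ of the global optimum, when $F$ is bounded away from zero and has Hölder smoothness $r>0$. Deterministic algorithms need order $\epsilon^{-d/r}$ evaluations in the worst case. We show that, up to logarithmic factors, $\epsilon^{-\mu}$ evaluations at random points and polynomial further work suffice, where
$$\mu=\max\Big\{\frac{d-\nu}{r},\ \frac{d}{r+\nu/2}\Big\}<\frac dr,\qquad \nu=\frac{\min\{r,2\}}2 .$$
This exponent is optimal among all randomized algorithms if $r\ge2$, and among nonadaptive ones if $r<2$. When $r\le1$ and there is no length constraint, a cellular network method attains the same exponent in total running time, in the real number model. In particular, the planar Eikonal equation with a point source and a positive Lipschitz cost can be solved to accuracy $\epsilon$ in randomized time $\epsilon^{-8/5}$, up to logarithmic factors, whereas deterministic methods need order $\epsilon^{-2}$.

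**Key words.** constrained shortest paths, Eikonal equations, randomized algorithms, information-based complexity, network optimization

**AMS subject classifications.** 65K10, 65Y20, 68W20, 90C35

## 1. Introduction.

In many path-planning problems the cost of passing through a point comes from a risk model or a simulation and is expensive to obtain. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex, and let $\Gamma$ be the set of Lipschitz paths $p:[0,1]\to\Omega$ from $a$ to $b$. Given a cost function $F$ and a length limit $\bar L$, the C-LCMCPP is
$$
J^*=\min_{p\in\Gamma}\ J[p]=\int_0^1F(p(t))\|p'(t)\|\,dt\qquad\text{s.t.}\qquad Eu[p]=\int_0^1\|p'(t)\|\,dt\le\bar L. \tag{1.1}
$$
When $\bar L=\infty$, the optimal value as a function of $b$ solves the Eikonal equation $\|\nabla\tau\|=F$ with source $a$.

Muhandiramge, Boland, and Wang [17] gave a network approximation that converges to the global optimum of the planar problem for Hölder continuous $F$. Their cellular networks have nodes on the boundaries of cells and edges across the cells. They observed that most of their computing time went into evaluating $F$, its line integrals, and related data, and not into the NP-hard network problem. This suggests two questions. How much of $F$ has to be seen to find a globally near-optimal path? And can the path be found in about the time it takes to see that much?

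We first discuss deterministic methods. Fast marching [22, 21] and its descendants (see [16] for a recent one) take time nearly linear in the size of a grid. Akian and Liu [3] prove first-order convergence under semiconcavity and further assumptions, which gives complexity $\epsilon^{-d}$ up to logarithms. Akian, Gaubert, and Liu [2] lower the exponent under assumptions that confine nearly optimal trajectories to a thin set. Error bounds for graph discretizations are given by Borndörfer, Danecker, and Weiser [6], and Kumar and Vladimirsky [10] treat integral constraints by enlarging the state space. If only the smoothness $r$ of $F$ is known, a standard argument shows that any deterministic method needs order $\epsilon^{-d/r}$ evaluations. This is as many as it takes to reconstruct $F$ everywhere to within $\epsilon$.

We now turn to randomized methods. Random sampling helps for a single integral [18], and Heinrich and Sindambiwe [9] determined how much it helps for a finite-dimensional family of integrals. Rust [19] showed that it helps in stochastic control with regular transition densities, a setting that excludes (1.1). The obstacle in (1.1) is that the family of paths is infinite-dimensional, so an optimizer can steer toward the places where the sampling error favors it. Mao and Rubinstein [13] meet the same obstacle in the grid graph of the edit distance problem, where they obtain a saving that is superpolylogarithmic but subpolynomial.

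In this paper we show that, for costs bounded away from zero, randomization saves a power of $\epsilon$ in every dimension and at every smoothness. Put
$$
\nu=\frac{\min\{r,2\}}2,\qquad \mu=\max\Big\{\frac{d-\nu}{r},\ \frac{d}{r+\nu/2}\Big\}. \tag{1.2}
$$
Writing $\tilde O$ for bounds up to logarithmic factors, our contributions are as follows.

1. The C-LCMCPP can be solved to accuracy $\epsilon$, with the length constraint met exactly, from $\tilde O(\epsilon^{-\mu})$ evaluations and polynomial further work (Theorem 3.5).
2. If $r\le1$ and $\bar L=\infty$, the total running time can be made $\tilde O(\epsilon^{-\mu})$, and one run serves all end points (Theorem 4.5).
3. The exponent $\mu$ cannot be lowered by any randomized algorithm if $r\ge2$. If $r<2$, it cannot be lowered by nonadaptive algorithms, or by algorithms that evaluate $F$ before learning the domain and end points (Theorem 5.2).

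| $(d,r)$ | $(2,\frac12)$ | $(2,1)$ | $(2,2)$ | $(3,1)$ |
|---|---|---|---|---|
| deterministic exponent $d/r$ | $4$ | $2$ | $1$ | $3$ |
| randomized exponent $\mu$ | $7/2$ | $8/5$ | $4/5$ | $5/2$ |

To our knowledge, the second result is the first method for the Eikonal equation whose worst-case running time is polynomially below the cost of reconstructing $F$. For $r\ge2$, $\mu$ is the exponent found in [9] for integrating along a family of parallel lines. For $r<2$ it reflects the fact that optimal paths can branch.

The paper is organized as follows. Section 2 sets out the model, section 3 constructs a sampled cost function, section 4 gives the fast network method, and section 5 proves the lower bounds.

## 2. Sampling formulation.

Fix $d\ge2$, $r>0$, and $K\ge1$.

DEFINITION 2.1. *The class $\mathcal F$ consists of the functions $F:\mathbb R^d\to[1,K]$ whose partial derivatives of order less than $r$ are bounded by $K$, and whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $K$. An* instance *$(\Omega,F,\bar L,a,b)$ has $\Omega\subset[-1,1]^d$ compact and convex, $F\in\mathcal F$, distinct $a,b\in\Omega$, and $\|b-a\|\le\bar L\le\infty$. A path is* $\epsilon$-optimal *if it is feasible and $J[p]\le J^*+\epsilon$.*

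Let $\Pi$ be the nearest point projection onto $\Omega$. For $r\le1$, a cost given only on $\Omega$ extends to $\mathbb R^d$ as $F\circ\Pi$.

DEFINITION 2.2. *An* algorithm *knows $d,r,K,\epsilon$ and learns about $F$ only by evaluating it at points. It is* nonadaptive *if these points do not depend on the values returned. It is a* survey algorithm *if it makes all its evaluations, possibly adaptively, before $\Omega,\bar L,a,b$ are disclosed.*

Time is measured in the real number model. Arithmetic, elementary functions, rounding, drawing a uniform random number, and evaluating $F$ or $\Pi$ each take one step.

Constants may depend on $d,r,K$, and $\epsilon$ is assumed small. The notation $\tilde O(\cdot)$ hides a fixed power of $\log(1/\epsilon)$. For the upper bounds it suffices to achieve error $\tilde O(\epsilon)$, since $\epsilon$ can then be divided by such a power. We may also assume that
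$$w=\epsilon^{1/r}$$
is a power of 2. An event holds *with high probability* if its probability is at least $1-\epsilon^D$, where $D$ is any prescribed constant, on which the hidden constants may depend.

We use two elementary facts. First, for any continuous cost with values in $[\frac12,2K]$, problem (1.1) has a minimizer, by the Arzelà–Ascoli theorem. Replacing a subarc by its chord preserves feasibility. So each subarc of a minimizer is at most $4K$ times as long as its chord, and we call a path with this property *taut*. A taut path has length $O(1)$, and its length inside any ball of radius $\rho$ is $O(\rho)$.

Second, if $p:[0,1]\to\mathbb R^d$ runs from $x$ to $y$ at constant speed $\lambda$, then
$$
\|p(t)-(1-t)x-ty\|^2\le\lambda(\lambda-\|y-x\|). \tag{2.1}
$$
Indeed, the left side equals $(1-t)\|p(t)-x\|^2+t\|p(t)-y\|^2-t(1-t)\|y-x\|^2$, which is at most $t(1-t)(\lambda^2-\|y-x\|^2)$.

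## 3. Sampled cost functions.

We expand $F$ in splines of decreasing width and keep a random part of each level, following the multilevel principle of [9]. The main task is to show that optimizing over paths cannot exploit the resulting error. Let $B=[-2,2]^d$. This section needs only that $\Omega$ is a compact convex subset of $B$.

### 3.1. Construction.

Let $R=2\lceil\log(1/\epsilon)\rceil$, and let $\varphi$ be the tensor product of $d$ centered cardinal B-splines of order $R$. For each *level* $s\in\{1,\frac12,\dots,w\}$ and $k\in\mathbb Z^d$, put $\varphi_{s,k}(x)=\varphi(x/s-k)$. We use the following standard properties [7].

- The splines of one level are nonnegative, linearly independent, and sum to 1.
- Each is supported on a cube of side $Rs$, and its partial derivatives of order $i\le R-1$ are bounded by $(2/s)^i$.
- Each spline of level $2s$ is a nonnegative combination of splines of level $s$.
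- If $g$ is a polynomial of degree less than $R$, then $\sum_kg(k)\varphi(\cdot-k)$ is a polynomial with the same leading terms.

Let $T$ be convolution on $\mathbb Z^d$ with the values of $\varphi$, and define
$$
Q_sF=\sum_kg_k\varphi_{s,k},\qquad g=\sum_{0\le i<r}(\mathrm{Id}-T)^i\big(F(sk)\big)_{k\in\mathbb Z^d}.
$$
Since $\mathrm{Id}-T$ lowers the degree of a polynomial, $Q_s$ reproduces polynomials of degree less than $r$. It is also bounded and local, so Taylor's theorem gives $\|F-Q_sF\|_\infty=\tilde O(s^r)$.

Let $F_{s,k}$ be the level $s$ coefficients of $Q_sF-Q_{2s}F$, or of $Q_1F$ when $s=1$. For $s<1$ each is a bounded local functional of $F$ that vanishes on polynomials of degree less than $r$. Hence
$$
Q_wF=\sum_{s,k}F_{s,k}\varphi_{s,k},\qquad |F_{s,k}|=\tilde O(s^r).
$$
Each coefficient can be computed with $\tilde O(1)$ evaluations and operations.

Consider only the $\tilde O(s^{-d})$ splines of each level whose supports meet $B$. Put
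$$n=\epsilon^{-\mu},\qquad\theta_s=\min\{1,ns^d\}.$$
*Retain* each spline of level $s$ independently with probability $\theta_s$, and let $z_{s,k}$ be the indicator of this event. The *sampled cost function* is
$$
\hat F=\sum_{s,k}\frac{z_{s,k}}{\theta_s}F_{s,k}\varphi_{s,k}.
$$
With high probability $\tilde O(n)$ splines are retained. They can be listed by drawing geometric gaps between indices, so $\hat F$ is built with $\tilde O(n)$ evaluations and operations. We write $\hat J[p]$ for the cost of $p$ under $\hat F$.

Call a level *sampled* if $\theta_s<1$. Every sampled level satisfies
$$
\theta_s\ge s^{2r+\nu}/\epsilon^2. \tag{3.1}
$$
To see this, let $s_0=\epsilon^{1/(r+\nu/2)}$. By (1.2), $n$ is the larger of the values of $s^{2r+\nu-d}/\epsilon^2$ at $s=w$ and $s=s_0$. This function is monotone, so it is at most $n$ on $[w,s_0]$. That interval contains all sampled levels because $n\ge s_0^{-d}$.

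On $B$ we have
$$
\hat F-F=\sum_{s\text{ sampled}}Z_s+\tilde O(\epsilon),\qquad Z_s=\sum_k\Big(\frac{z_{s,k}}{\theta_s}-1\Big)F_{s,k}\varphi_{s,k}.
$$
All levels have $s^r\ge\epsilon$ and $s^\nu\ge\epsilon^{1/2}$. So (3.1) gives $s^r/\theta_s\le\epsilon^{1/2}$ at sampled levels. For every outcome of the sampling we therefore have, on $B$,
$$
|Z_s|,\ |\hat F-F|=\tilde O(\epsilon^{1/2}),\qquad\|\nabla Z_s\|,\ \|\nabla\hat F\|=\tilde O(1/w). \tag{3.2}
$$

### 3.2. Nearly optimal paths.

Fix an instance. For $G\ge\epsilon$, let $\mathcal K_G$ be the set of taut feasible paths, parameterized at constant speed, with $J[p]\le J^*+G$. The next lemma shows that two such paths that are close also have close derivatives.

LEMMA 3.1. *If $p,q\in\mathcal K_G$ have lengths differing by at most $\epsilon$, and $h=\|p-q\|_\infty$, then $\|p'-q'\|_{L^2}^2=O(G+h^{2\nu})$.*

*Proof.* Let $\lambda$ be the mean of the two lengths and $m=(p+q)/2$. The path $m$ is feasible, and $\delta=\lambda-\|m'\|\ge0$. The smoothness of $F$ gives $F(m)\le\frac12(F(p)+F(q))+O(h^{2\nu})$. Since $F\ge1$,
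$$
J^*\le J[m]=\lambda\int_0^1F(m)-\int_0^1F(m)\,\delta\le J^*+G+O(\epsilon+h^{2\nu})-\int_0^1\delta .
$$
Thus $\int\delta=O(G+h^{2\nu})$. By the parallelogram law,
$$
\|p'-q'\|^2=(Eu[p]-Eu[q])^2+4(\lambda^2-\|m'\|^2)\le\epsilon^2+8\lambda\delta .
$$
Integrating completes the proof. ∎

Put $H(h)=(h^\nu+G^{1/2})/h$. This function is nonincreasing, and it is bounded below by a positive constant for $h=O(1)$.

LEMMA 3.2. *Let $\mathcal K\subset\mathcal K_G$ consist of paths whose lengths lie in an interval of width $\epsilon w$. There are nested partitions $\mathcal P_h$ of $\mathcal K$, indexed by the powers of 2 with $\epsilon w/2<h\le h_0=O(1)$, such that $\mathcal P_{h_0}=\{\mathcal K\}$, each set of $\mathcal P_h$ has uniform diameter at most $h$, and $\log|\mathcal P_h|=\tilde O(H(h))$.*

*Proof.* By the entropy bound of Birman and Solomjak [5], the functions $f:[0,1]\to\mathbb R^d$ with $f(0)=0$ and $\|f'\|_{L^2}\le A$ can be divided into $\exp O(1+A/h)$ sets of uniform diameter at most $h$. By Lemma 3.1, a subset of $\mathcal K$ of diameter at most $2h$ lies in a translate of such a set, with $A=O(G^{1/2}+h^\nu)$. It can therefore be divided into $\exp O(H(h))$ sets of diameter at most $h$. Start from $h_0\ge\operatorname{diam}B$ and repeat this $O(\log(1/\epsilon))$ times. ∎

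### 3.3. Error bounds.

We now use chaining over curves, a technique familiar from matching problems [11].

LEMMA 3.3. *With high probability, $|\hat J[p]-J[p]|=\tilde O(\sqrt{\epsilon G})$ for all $\epsilon\le G=O(1)$ and all $p\in\mathcal K_G$.*

*Proof.* By a union bound it suffices to treat one value $G=2^j\epsilon$, one set $\mathcal K$ as in Lemma 3.2, and the integral of $Z_s$ for one sampled level. Choose a representative in each set of each partition. These choices do not depend on the sample.

Let $p$ represent a set of $\mathcal P_h$ and $q$ its parent, so that $\|p-q\|_\infty\le2h$. Put $a_k=\int_p\varphi_{s,k}-\int_q\varphi_{s,k}$. Only $\tilde O(1/s)$ of the $a_k$ are nonzero, and we claim that
$$|a_k|=\tilde O(\sigma),\qquad\sigma=\min\{h,s\}.$$
By tautness each path has length $\tilde O(s)$ in the support of $\varphi_{s,k}$, which settles the case $h\ge s$. If $h<s$, use
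$$|a_k|\le\epsilon w+Eu[p]\int_0^1|\varphi_{s,k}(p)-\varphi_{s,k}(q)|.$$
The integrand is $O(h/s)$. Both lengths lie between $\|b-a\|$ and $4K\|b-a\|$, so it vanishes outside a set of measure $\tilde O(s/Eu[p])$. This proves the claim.

By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$
\Big|\int_pZ_s-\int_qZ_s\Big|=\tilde O\Big(s^r\sigma\sqrt{\frac{y}{s\theta_s}}+\frac{s^r\sigma y}{\theta_s}\Big)=\tilde O\Big(s^r\sqrt{\frac{\sigma y}{\theta_s}}+s^r\frac{\sigma y}{\theta_s}\Big). \tag{3.3}
$$
By Lemma 3.2, a choice $y=\tilde O(H(h))$ makes this hold for all representatives with high probability. Now
$$\sigma H(h)\le s^\nu+G^{1/2}\le2s^\nu(G/\epsilon)^{1/2},$$
and $s^\nu/\theta_s\le\epsilon^2/s^{2r}$ by (3.1). So (3.3) is
$$
\tilde O\big(\epsilon(G/\epsilon)^{1/4}+\epsilon^2s^{-r}(G/\epsilon)^{1/2}\big)=\tilde O(\sqrt{\epsilon G}).
$$
The same calculation, with $a_k=\int_p\varphi_{s,k}$ and $\sigma=s$, bounds the integral along the representative of $\mathcal K$ itself. By (3.2), the integral along any path of $\mathcal K$ is within $\tilde O(\epsilon)$ of that along its finest representative. Summing over the $O(\log(1/\epsilon))$ partitions proves the lemma. ∎

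THEOREM 3.4. *There is $\epsilon'=\tilde O(\epsilon)$ such that for each instance, with high probability, every feasible path $p$ satisfies*
$$
|\hat J[p]-J[p]|\le\tfrac12(J[p]-J^*)+\epsilon'. \tag{3.4}
$$

*Proof.* By (3.2), the costs $F_\pm=F\pm2(\hat F-F)$ have values in $[\frac12,2K]$ on $\Omega$. So the problem with cost $F_\pm$ has a taut minimizer $q$. Put $G=\max\{\epsilon,J[q]-J^*\}$. Then $q\in\mathcal K_G$, and Lemma 3.3 gives
$$
\int_qF_\pm\ge J^*+G-\epsilon-\tilde O(\sqrt{\epsilon G})\ge J^*-2\epsilon'
$$
for a suitable $\epsilon'$. By the minimality of $q$, every feasible $p$ satisfies $J[p]\pm2(\hat J[p]-J[p])\ge J^*-2\epsilon'$. This is (3.4). ∎

In particular, the optimal value $\hat J^*$ under $\hat F$ is within $\epsilon'$ of $J^*$, and for feasible $p$,
$$
\hat J[p]\le J^*+\tilde O(\epsilon)\quad\Longrightarrow\quad J[p]\le J^*+\tilde O(\epsilon). \tag{3.5}
$$

### 3.4. The constrained problem.

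It remains to solve a problem whose cost is known explicitly.

THEOREM 3.5. *For every $d\ge2$ and $r>0$ there is a nonadaptive survey algorithm that makes $\tilde O(\epsilon^{-\mu})$ evaluations and runs in time polynomial in $1/\epsilon$. On each instance, with probability at least $1-\epsilon$, it returns an $\epsilon$-optimal polygonal path and a number within $\epsilon$ of $J^*$.*

*Proof.* Build $\hat F$, stopping if too many splines are retained. By (3.5) it suffices to find a feasible path with $\hat J\le\hat J^*+\tilde O(\epsilon)$ and to estimate its cost.

Put $\gamma=\epsilon w$ and $N=\lceil1/\gamma\rceil$. For a polygon with $N$ edges of length $O(\gamma)$, the sum $\sum_i\hat F(v_{i-1})\|v_i-v_{i-1}\|$ is within $\tilde O(\epsilon)$ of $\hat J$, by (3.2). Let $p$ be a constant speed minimizer for $\hat F$. The polygon with vertices $v_i=p(i/N)$ is feasible and has cost at most $\hat J^*+\tilde O(\epsilon)$.

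If its length is at most $\|b-a\|+\gamma^2$, then (2.1) and (3.2) show that the segment from $a$ to $b$ also has cost at most $\hat J^*+\tilde O(\epsilon)$.

Otherwise replace $v_i$ by $(1-\gamma)v_i+\gamma(a+\frac iN(b-a))$. This shortens the polygon by at least $\gamma^3$. Then round the interior vertices to a $\gamma^3/(2N)$-net of $\Omega$, obtained by projecting a grid. The result is still feasible. Each vertex has moved by $O(\gamma)$ and each edge has grown by at most $O(\gamma/N)$, so the cost has grown by at most $\tilde O(\epsilon)$.

Now join those points of the net, together with $a$ and $b$, that are within $O(\gamma)$ of each other. Round the edge costs $\hat F(x)\|y-x\|$ to multiples of $\epsilon/N$. Dynamic programming finds, in polynomial time, the least length of a path from $a$ for each end node, each number of edges up to $N$, and each rounded cost. Return the cheapest feasible path to $b$, or the segment if that is cheaper. ∎

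## 4. A fast cellular network technique.

In this section $r\le1$ and $\bar L=\infty$. We use a cubical version of the cellular networks of [17]. The network has too many edges to list, so we find a shortest path in it while looking at few of them.

Replace $F$ by $F\circ\Pi$ and allow paths in $B$. Projecting a path onto $\Omega$ does not increase its cost, so $J^*$ is unchanged. A polygon of length $O(1)$ in $B$ can be turned into one in $\Omega$ by cutting it into pieces of length at most $w$ and projecting the vertices. This adds $O(w^r)=O(\epsilon)$ to its cost.

### 4.1. The network.

Let $\ell$ be the power of 2 in $[w^{1-r/2},2w^{1-r/2})$. This relation between length and width corresponds to the regularity of geodesics in Hölder metrics [12]. We have
$$
\epsilon\asymp(w/\ell)^2,\qquad\ell^r=O(w/\ell),\qquad w\le\epsilon,\qquad n\ell w^{d-1}\ge1. \tag{4.1}
$$
The last inequality shows that all sampled levels are smaller than $\ell$, and that $\theta_s\ell/s\ge1$ for all levels $s\le\ell$.

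Divide $B$ into cubical cells of side $\ell$. Divide each $(d-1)$-dimensional face into cubes of side $w$, and place a node at the center of each.

Let $A$ be a large constant depending on $d$. An ordered pair of faces $(f,g)$ is *admissible* if their centers are between $A\ell$ and $3A\ell$ apart, and the unit vector joining the centers has a component of size at least $1/(2\sqrt d)$ normal to each face. For every admissible pair, join each node of $f$ to each node of $g$. Join $a$ to all nodes of the faces whose centers are between $A\ell$ and $3A\ell$ from $a$, and join nodes to $b$ in the same way.

LEMMA 4.1. *If $\|b-a\|>10A\ell$, some network path from $a$ to $b$ has $J\le J^*+O(\epsilon)$.*

*Proof.* Let $p$ be a minimizer in $\Omega$, parameterized by arc length. Consider a subarc of length $\lambda=O(\ell)$ that is longer than its chord by $E$. By (2.1) and $F\ge1$,
$$0\ge J[\text{arc}]-J[\text{chord}]\ge E-K\lambda(\lambda E)^{r/2}.$$
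Hence $(\lambda E)^{1-r/2}\le K\lambda^2$, and so $\lambda E=O(w^2)$. The arc therefore stays within $O(w)$ of its chord, and the chord costs at most $O(\lambda\epsilon)$ more.

Divide $p$ at times $t_i$ into $N$ equal arcs of length $\Delta\in[2A\ell,2.4A\ell]$. For $0<i<N$ there is a unit vector $\tau_i$ such that
$$p(t_i+t)=p(t_i)+t\tau_i+O(w)\qquad(|t|\le2\Delta)$$
wherever the left side is defined. Some coordinate of $\tau_i$ has size at least $1/\sqrt d$. So $p$ meets a face $f_i$ normal to that coordinate at a time $t_i'$ within $2\sqrt d\,\ell$ of $t_i$. The centers of $f_{i\pm1}$ differ from that of $f_i$ by $\pm\Delta\tau_i$, up to $\ell$ times a constant depending only on $d$. For large $A$, consecutive faces are therefore admissible, and $f_1$ and $f_{N-1}$ are joined to $a$ and $b$.

The polygon through $a$, the points $p(t_i')$, and $b$ costs at most $J^*+O(\epsilon)$. Let $\sigma_i$ be the direction of its $i$th edge and $m_i$ the mean of $F$ on that edge. By the preceding estimates and (4.1),
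$$\|m_i\sigma_i-m_{i+1}\sigma_{i+1}\|=O(w/\ell).$$
Move each $p(t_i')$ to a nearest node of $f_i$, by a vector $\delta_i$ of length $O(w)$, and put $\delta_0=\delta_N=0$. The means change by $O(\epsilon)$, and the $i$th length changes by $\sigma_i\cdot(\delta_i-\delta_{i-1})+O(w^2/\ell)$. Summing by parts and using $N=O(1/\ell)$, the cost changes by
$$
\sum_i(m_i\sigma_i-m_{i+1}\sigma_{i+1})\cdot\delta_i+O(Nw^2/\ell+\epsilon)=O(\epsilon).\qquad∎
$$

### 4.2. Edge costs.

We first bound the number of retained splines near an edge.

LEMMA 4.2. *With high probability the following holds for all levels $s\le\rho\le\ell$ and all segments in $B$ of length at most $4A\ell$. The number of retained splines of level $s$ whose supports come within distance $\rho$ of the segment, in the maximum norm, is $\tilde O(\theta_s\ell\rho^{d-1}/s^d)$.*

*Proof.* The expected number has this order, even with $2\rho$ in place of $\rho$, and $\theta_s\ell\rho^{d-1}/s^d\ge\theta_s\ell/s\ge1$. Apply Chernoff's bound to the polynomially many segments of length $O(\ell)$ with ends on a grid of spacing $w$. ∎

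Assume from now on that this event holds, and fix an admissible pair $(f,g)$. For $(x,y)\in f\times g$, let $M(x,y)$ be the mean of $\hat F$ on the segment from $x$ to $y$. Write $M=\sum_sM_s$ according to levels.

If $s\le\ell$, then $\tilde O(\theta_s\ell/s)$ retained splines meet the segment. Each covers a fraction $\tilde O(s/\ell)$ of it and enters $\hat F$ with gradient $\tilde O(s^{r-1}/\theta_s)$. Hence $\|\nabla M_s\|=\tilde O(s^{r-1})$. The same bound holds for $s>\ell$, since those levels are not sampled. As $r\le1$, we obtain
$$
\|\nabla M\|=\tilde O(w^{r-1})=\tilde O(w/\ell^2). \tag{4.2}
$$

A *$\rho$-block* is the product of a dyadic subcube of $f$ and a dyadic subcube of $g$, both of side $\rho$. For $s\le\ell$, replace $M_s$ on each $s$-block by its Taylor polynomial of degree $R-2$ at the center of the block. The absolute coefficients of $\hat F$ sum to $\epsilon^{-O(1)}$. By the derivative bounds for splines, the remainder is at most
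$$\epsilon^{-O(1)}d^{R-1}/(R-1)!\le\epsilon^2 .$$
Define the edge cost $c(x,y)$ as $\|y-x\|$ times the resulting approximation of $M$. Then
$$
\big|c(x,y)-\|y-x\|M(x,y)\big|\le\epsilon\|y-x\|. \tag{4.3}
$$

Give the edges at the end points the costs $\hat F(a)\|x-a\|$ and $\hat F(b)\|b-x\|$. By (3.2) and (4.1), these are within $\tilde O(\ell\epsilon^{1/2})=\tilde O(\epsilon)$ of the line integrals of $\hat F$. So the network cost of any path of length $O(1)$ is within $\tilde O(\epsilon)$ of $\hat J$.

### 4.3. Relaxing a pair of faces.

For nodes $x,x'\in f$ and $y,y'\in g$, put $X=x'-x$, $Y=y'-y$, and
$$\Box c=c(x,y)+c(x',y')-c(x,y')-c(x',y).$$
Let $D$ be the distance between the centers of the faces, and let $P$ be the orthogonal projection whose kernel is the direction joining them. The mixed Hessian of $\|y-x\|$ on $f\times g$ is $-(P+O(1/A))/D$, with a constant depending only on $d$. Freezing $M$ at $M(x,y)\in[\frac12,2K]$ and using (4.2) and (4.3) gives
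$$
\Box c=-\frac{M(x,y)}{D}\Big(PX\cdot PY+O\big(\|X\|\|Y\|/A\big)\Big)+\tilde O\Big(\frac w\ell\big(\|X\|+\|Y\|+w\big)\Big). \tag{4.4}
$$
Admissibility gives $\|PX\|\ge\|X\|/(2\sqrt d)$, and likewise for $Y$.

In the plane, (4.4) is an approximate form of the Monge, or noncrossing, property used in [1, 4]. To treat all dimensions we prune from coarse to fine, as in multiscale optimal transport [20]. We count the surviving blocks with Minty's change of variables [15], in the way it is applied to transport plans in [14].

LEMMA 4.3. *Let $u$ assign a value in $\mathbb R\cup\{\infty\}$ to each node of $f$, not all infinite. The values*
$$v(y)=\min_x\big(u(x)+c(x,y)\big)$$
*at all nodes of $g$, with minimizers, can be computed using $\tilde O((\ell/w)^{d-1})$ operations and requests for edge costs. For every dyadic $\rho\in[w,\ell]$, the requested edges lie in $\tilde O((\ell/\rho)^{d-1})$ $\rho$-blocks.*

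*Proof.* By (4.4), there is an explicit bound $\kappa_\rho=\tilde O(\rho^2/\ell)$ for $|\Box c|$ within a $\rho$-block. Call $(x,y)$ *optimal* if it attains $v(y)$. For $\rho=\ell,\ell/2,\dots,w$ we maintain a list of $\rho$-blocks covering all optimal pairs, starting with $f\times g$.

Discard any listed block $U\times V$ on which $u$ is identically infinite. In each remaining block, pick a node $y_0\in V$, find a node $x^*\in U$ minimizing $u(x)+c(x,y_0)$, and compute the *offer* $u(x^*)+c(x^*,y)$ for every node $y\in V$. The bound on $\Box c$ gives
$$u(x^*)+c(x^*,y)\le u(x)+c(x,y)+\kappa_\rho\qquad(x\in U,\ y\in V).$$
So the best offer $\bar v(y)$ over all listed blocks lies in $[v(y),v(y)+\kappa_\rho]$.

Keep a block if, for some $y$, its offer is at most $\bar v(y)+\kappa_\rho$. Every block containing an optimal pair is kept. The children of the kept blocks form the next list. At $\rho=w$ each block contains a single pair, so $\bar v=v$.

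To count the kept blocks, note that each contains a *good* pair, meaning one with $u(x)+c(x,y)\le v(y)+2\kappa_\rho$. Two good pairs $(x,y)$ and $(x',y')$ satisfy $\Box c\le4\kappa_\rho$. Suppose also that $\|P(X+Y)\|\le\rho$. Then
$$
-2PX\cdot PY=\|PX\|^2+\|PY\|^2-\|P(X+Y)\|^2\ge\frac{\|X\|^2+\|Y\|^2}{4d}-\rho^2 .
$$
For large $A$, (4.4) now gives
$$\|X\|^2+\|Y\|^2=\tilde O\big(\rho^2+w(\|X\|+\|Y\|)\big),$$
and so $\|X\|+\|Y\|=\tilde O(\rho)$.

The values of $P(x+y)$ can be covered by $O((\ell/\rho)^{d-1})$ sets of diameter $\rho$. The good pairs belonging to one such set lie in $\tilde O(1)$ blocks. Each list therefore has $\tilde O((\ell/\rho)^{d-1})$ blocks. Each block takes $O((\rho/w)^{d-1})$ operations and requests, which proves the first assertion.

For the second, fix $\rho$. At a stage $\rho'\ge\rho$, the requests of one block form one row and one column, and so meet $O((\rho'/\rho)^{d-1})$ $\rho$-blocks. At later stages all requests lie in the list of stage $\rho$. ∎

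Computing each requested cost separately could still be too slow. The second assertion of Lemma 4.3 lets the edges share the work.

LEMMA 4.4. *After preprocessing in time $\tilde O(n)$, the requests made in any one application of Lemma 4.3 can be answered in total time $\tilde O(n\ell^d)$.*

*Proof.* A spline is piecewise polynomial, so it or any of its derivatives can be integrated along a segment, against a polynomial of degree at most $R$, in time $\tilde O(1)$. At the levels $s>\ell$ only $\tilde O(1)$ splines meet an edge, and we integrate them directly. In the preprocessing, file each retained spline of level at most $\ell$ under every cell that its support meets.

To answer a request, descend through the blocks containing it. On the first visit to a $\rho$-block, store the retained splines of all levels $s\le\rho$ whose supports come within distance $\rho$, in the maximum norm, of the segment joining the centers of its two cubes. This set is contained in that of the parent block and is found by scanning it. For the root block it is found from $O(1)$ cells. From it, compute and store the Taylor polynomial of $M_\rho$.

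Since $\theta_s\le ns^d$, Lemma 4.2 shows that a first visit takes time $\tilde O(n\ell\rho^{d-1})$. By Lemma 4.3 there are $\tilde O((\ell/\rho)^{d-1})$ first visits for each $\rho$, giving $\tilde O(n\ell^d)$ in all. Each request takes a further $\tilde O(1)$ operations, and $(\ell/w)^{d-1}\le n\ell^d$ by (4.1). ∎

THEOREM 4.5. *Let $d\ge2$, $0<r\le1$, and $\bar L=\infty$. Given $\Omega$, $F\in\mathcal F$, and $a$, a nonadaptive algorithm builds a data structure in total time $\tilde O(\epsilon^{-\mu})$. With probability at least $1-\epsilon$, simultaneously for all $b\in\Omega$ and without further evaluations, it returns $J^*$ to within $\epsilon$ in time $\tilde O(\epsilon^{-(d-1)/2})$, and an $\epsilon$-optimal polygonal path in further time $\tilde O(\epsilon^{-1/r})$. In particular, one instance is solved in time $\tilde O(\epsilon^{-\mu})$.*

*Proof.* Build $\hat F$ and compute the network distances from $a$ in phases, as in Dial's algorithm [8]. Every edge costs between $\ell$ and $O(\ell)$. So at the start of phase $j$, all labels in $[j\ell,(j+1)\ell)$ are final. For each face $f$ having such labels, let $u$ equal them at their nodes and $\infty$ elsewhere. Apply Lemma 4.3 to the $O(1)$ admissible pairs $(f,g)$, and update the labels on each $g$.

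All nodes of a face have the same in-neighbors, so their distances from $a$ differ by $O(\ell)$. Each face is therefore processed in $O(1)$ phases. There are $O(\ell^{-d})$ faces, so by Lemma 4.4 the total time is $\tilde O(n)$. We stop if this bound is exceeded.

With high probability (3.4) holds, in the domain $B$, for every end point in an $\epsilon$-net of $\Omega$. Appending a segment of length at most $\epsilon$ shows that it then holds for all $b\in\Omega$, with $\epsilon'$ increased by $O(\epsilon)$.

If $\|b-a\|\le10A\ell$, return the segment and the value $\hat F(a)\|b-a\|$. A minimizer stays within $O(\ell)$ of $a$, so the errors are $\tilde O(\ell^{1+r}+\ell\epsilon^{1/2})=\tilde O(\epsilon)$.

Otherwise minimize over the $O((\ell/w)^{d-1})$ edges entering $b$. By Lemma 4.1 and (3.4), the resulting shortest network path has network cost at most $J^*+\tilde O(\epsilon)$. It thus has length $O(1)$, and its network cost is within $\tilde O(\epsilon)$ of $\hat J$. By (3.4) and (3.5), both its network cost and its true cost are within $\tilde O(\epsilon)$ of $J^*$. Tracing it back and projecting it onto $\Omega$ takes time $O(1/w)$. ∎

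For $d=2$ and $r=1$ the network has order $\epsilon^{-2}$ edges. The algorithm looks at $\tilde O(\epsilon^{-3/2})$ of them and runs in time $\tilde O(\epsilon^{-8/5})$.

## 5. Lower bounds.

We construct costs with many equally good routes and hide small differences between the routes. Hiding information in bumps is standard [18]. The additional work is to control all competing paths, which we do by calibration. If $u$ is Lipschitz, and continuously differentiable away from $a$ and $b$, then every path from $a$ to $b$ satisfies
$$
J[p]\ge u(b)-u(a)+\int_p(F-\|\nabla u\|), \tag{5.1}
$$
with equality on gradient lines of $u$. Our costs will be at least $\frac12$, with smoothness bounds depending only on $d$ and $r$. Doubling them gives members of $\mathcal F$ when $K$ is large enough.

### 5.1. Lanes and gates.

Write $x=(x_1,y)$, and take $\Omega_0=[0,1]\times[-1,1]^{d-1}$, $a_0=0$, and $b_0=(1,0)$. Let $\chi$ be smooth, equal to 1 on $(-\infty,\frac18]$ and to 0 on $[\frac14,\infty)$. Put
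$$
u_0=x_1+\chi(x_1)(\|x\|-x_1)-\chi(1-x_1)\big(\|x-b_0\|-(1-x_1)\big).
$$
The function $\|\nabla u_0\|^2$ equals 1 near $a_0$ and $b_0$, so it extends smoothly. It also equals 1 on the segment $a_0b_0$ and in the slab $\frac14\le x_1\le\frac34$, where $u_0=x_1$. We can therefore choose a smooth $F_0\ge\frac12$, with bounded derivatives, that is at least $\|\nabla u_0\|$ on $\Omega_0$, equals $\|\nabla u_0\|$ near the segment, and equals 1 in the slab.

For $\|y\|$ below a fixed constant, the gradient line through $(\frac12,y)$ stays near the segment until it reaches the regions where $u_0$ is radial. It thus joins $a_0$ to $b_0$ and has the optimal cost 1.

Let $k$ be a large power of 4, and put
$$s=k^{-1/\nu},\qquad t=s^{1-\nu}/20,\qquad\beta\in\{\tfrac14,\ k^{-1/2}\}.$$
In the part of the slab swept by these optimal lines, place $W\asymp s^{1-d}$ disjoint *lanes*. Each is the product of $[\frac14,\frac34]$ and a cube of side $8s$. Each lane contains $N=\lfloor1/(16t)\rfloor$ consecutive *cells* of length $8t$, aligned across lanes. In a cell we use coordinates $(\xi,\eta)$, in which the displacement from the center is $(t\xi,s\eta)$. We now modify $u_0$ and $F_0$ to obtain $u$ and $F$.

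*Gates.* Fix a unit vector $e\in\mathbb R^{d-1}$. A cell has two *gates*,
$$U_\pm=\{0\le\xi\le1,\ \|\eta\mp e\|<\tfrac13\}.$$
Each carries a vector $\omega^\pm\in\{-1,1\}^k$. The gate is *open* if the mean $\bar\omega$ of its vector is 0, and *closed* if the mean is $\beta$. Let $\psi\ge0$ be a nonzero smooth bump supported in $(0,1)$, and put
$$
q_\omega(\xi)=\sum_{i=1}^k\omega_i\psi(k\xi-i+1),\qquad q=q_{(1,\dots,1)},\qquad S_\omega(\xi)=\int_0^\xi(q_\omega-\bar\omega q).
$$
The function $S_\omega$ is uniformly bounded and vanishes outside $[0,1]$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi_\pm(\eta)$ is 1 within distance $\frac13$ of $\pm e$, and 0 beyond distance $\frac12$;
- $V(\eta)$ is 0 within distance $\frac14$ of $\{e,-e\}$, and 1 beyond distance $\frac13$;
- $\zeta(\xi)$ is 1 on $[0,1]$ and is supported in $(-2,2)$.

For $|\xi|\le2$ define
$$
u=x_1+s^rt\sum_\pm S_{\omega^\pm}\chi_\pm,\qquad F=1+s^r\Big(\sum_\pm q_{\omega^\pm}\chi_\pm+C_1\zeta V\Big).
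$$
At the same values of $x_1$ outside the lanes, put $u=x_1$ and $F=1+C_1s^r\zeta$. These perturbations have height $O(s^r)$ and vary on scales at least of order $s\asymp t/k$, so they satisfy uniform smoothness bounds.

The first component of $\nabla u$ is $1+s^r\sum_\pm(q_{\omega^\pm}-\bar\omega^\pm q)\chi_\pm$. The remaining components vanish in the gates and for $\xi\notin[0,1]$. Elsewhere their squares are $O(s^{2r-2}t^2)=O(s^r)$. So for a large constant $C_1$ we have $F\ge\|\nabla u\|$, and
$$
F-\|\nabla u\|\ge\beta s^rq(\xi)\quad\text{for }0\le\xi\le1\text{ outside the open gates.} \tag{5.2}
$$
If $U_\pm$ is open, each line of constant $\eta$ with $\|\eta\mp e\|\le\frac14$ is a gradient line on which $F=\|\nabla u\|$. For $r\ge2$ we have $N=1$, and the construction is complete.

*Junctions.* For $r<2$ we also let optimal paths branch in every cell. Let $g(\eta)$ equal $\|\eta\|^{1+\nu}$ for $\|\eta\|\le2$, vanish for $\|\eta\|\ge3$, and be smooth away from 0. Let $\alpha(\xi)$ be smooth, odd, supported in $2<|\xi|<3$, and nonnegative for $\xi<0$, with $\int_{-3}^{-2}\alpha=1/(1-\nu^2)$. For $2\le|\xi|\le4$ put
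$$u=x_1+(s^2/t)\,\alpha(\xi)g(\eta),\qquad F=\|\nabla u\|.$$
With $\vartheta=s/t$, so that $\vartheta^2=400s^r$, we have
$$F^2=1+\vartheta^2\big(2\alpha'g+\vartheta^2\alpha'^2g^2+\alpha^2\|\nabla g\|^2\big).$$
Both $g$ and $\|\nabla g\|^2$ have smoothness $r$, because $1+\nu\ge r$ and $2\nu=r$. So $F$ again satisfies uniform smoothness bounds.

The curves $\eta=\pm z(\xi)^{1/(1-\nu)}e$ are gradient lines when
$$
z'=\frac{(1-\nu^2)\alpha}{1+\vartheta^2\alpha'z^{(1+\nu)/(1-\nu)}},\qquad z(-3)=0.
$$
This gives $z(-2)=1+O(\vartheta^2)$. For small $s$, two gradient lines therefore leave the axis of the lane and pass through the central parts of the two gates. Since $\alpha$ is odd, they return to the axis at $\xi=3$.

Let $\Sigma$ be one of the $N$ slabs $\{0\le\xi\le1\}$, taken across all $y$. We say that a path *uses* a gate $U\subset\Sigma$ if
$$\int_{p\cap(\Sigma\setminus U)}q<\frac t2\int_0^1q.$$
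A path crossing $\Sigma$ has $\int_{p\cap\Sigma}q\ge t\int_0^1q$, so it uses at most one gate in $\Sigma$. Call a lane *passable* if each of its cells has exactly one open gate.

LEMMA 5.1. *There is $c_0>0$ such that the following hold for large $k$, $\epsilon\le c_0\beta s^r$, and $2\le\bar L\le\infty$.*

1. *If all gates are closed, then $J^*\ge1+3\epsilon$ for $(\Omega_0,F,\bar L,a_0,b_0)$.*
2. *If one lane is passable and all gates in other lanes are closed, then $J^*=1$ for this instance. Every $\epsilon$-optimal path uses at least $0.95N$ open gates.*
3. *The last conclusion also holds if $r<2$, $\Omega$ is a passable lane, and $a,b$ are the ends of its axis.*

*Proof.* In cases 2 and 3 there is a gradient line from start to end, through the open gates, on which $F=\|\nabla u\|$. It costs at most 1, so its length is at most 2. By (5.1) it is optimal.

In all three cases each slab has at most one open gate in the domain. By (5.2), each slab in which a path uses no open gate contributes at least $\frac12\beta s^rt\int\psi$ to the integral in (5.1). Since $Nt\asymp1$, the conclusions follow for small $c_0$. ∎

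### 5.2. Counting evaluations.

THEOREM 5.2. *Let $d\ge2$ and $r>0$, let $K$ be sufficiently large in terms of $d$ and $r$, and fix $\bar L\in[2,\infty]$. There is $c>0$ such that the following holds for small $\epsilon$. An algorithm that returns an $\epsilon$-optimal path with probability at least $\frac23$ on every instance with this length limit needs, in the worst case,*

1. *at least $c\epsilon^{-d/r}$ evaluations if it is deterministic;*
2. *at least $c\epsilon^{-\mu}$ evaluations if $r\ge2$;*
3. *at least $c\epsilon^{-\mu}$ evaluations if $r<2$ and it is nonadaptive or a survey algorithm.*

*Proof.* For part 1, take $s^r$ to be a large constant multiple of $\epsilon$, and divide the lanes into cubes of side $8s$. Run the algorithm on $F_0$, and suppose that it makes fewer than $cs^{-d}$ evaluations, with $c$ small. In at least half of the lanes, at least half of the cubes then have no evaluation in their interiors.

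For any one such lane, subtract a bump of height $s^r$ in each of those cubes. The output is unchanged, while $J^*$ falls by an amount of order $s^r$. The output path has length $O(1)$, so for some choice of lane its cost falls by only $O(s^r/W)$. It is then not $\epsilon$-optimal.

For parts 2 and 3, choose $k$ so that $\epsilon\le c_0\beta s^r=O(\epsilon)$. Given which gates are open, draw their sign vectors independently and uniformly subject to their means. One evaluation of $F$ depends on at most one sign. By exchangeability, the signs of a gate may be generated in the order in which they are first read, by sampling without replacement.

Put $m=\lfloor c_1\beta^{-2}\rfloor$ with $c_1$ small, so that $m\le k/4$. During the first $m$ draws from an open gate, the conditional probability of a plus sign lies in $[\frac13,\frac23]$. For a closed gate it differs from this by at most $\beta$. The relative entropy of the two sequences of draws is therefore $O(m\beta^2)$. By Pinsker's inequality, for small $c_1$ they can be coupled to agree with probability at least $0.99$.

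Suppose that the algorithm makes at most
$$n_0=WN(m+1)/100\asymp s^{\nu-d}\beta^{-2}$$
evaluations. For $\beta=\frac14$ this has order $\epsilon^{-(d-\nu)/r}$, and for $\beta=k^{-1/2}$ it has order $\epsilon^{-d/(r+\nu/2)}$. So it suffices to reach a contradiction for each $\beta$.

*Part 2.* Here $N=1$. Compare the run in which all gates are closed with the run in which one uniformly chosen gate is open. In the first run, more than $m$ signs of the chosen gate are read with probability at most $0.01$. The two runs can thus be coupled to agree with probability at least $0.98$. The first run uses the chosen gate with probability at most $1/(2W)$. By Lemma 5.1, the second succeeds with probability at most $0.02+1/(2W)<\frac23$.

*Part 3.* For a nonadaptive algorithm, choose a lane uniformly. Open one gate in each of its cells by independent fair choices, close all other gates, and use the domain $\Omega_0$. For a survey algorithm, open gates in this way in every lane, and afterward disclose a uniformly chosen lane as the domain, with the ends of its axis as $a$ and $b$.

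In both cases the evaluation points are independent of the chosen lane. So a uniformly chosen cell of that lane has more than $m$ of its signs read with probability at most $0.01$.

Condition on the cell, the algorithm's random choices, and all signs outside the cell. Couple the two choices of open gate so that the first $m$ draws from both gates agree with probability at least $0.98$. If they agree and at most $m$ signs of the cell are read, the two runs have the same output. That output uses the open gate in at most one of the two runs.

Averaging, the output uses the open gate of the chosen cell with probability at most $\frac12(1+0.02+0.01)<0.52$. By Lemma 5.1, success with probability $\frac23$ would make this probability at least $\frac23\cdot0.95>0.63$. This is a contradiction. ∎

## 6. Conclusion.

For positive Hölder costs, a globally near-optimal path can be found from polynomially fewer evaluations than are needed to reconstruct the cost. The length constraint does not increase the exponent of our method. For smoothness at most 1 and no length constraint, a cellular network achieves the same saving in total running time.

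Several questions remain. For $r<2$ we have not proved that $\mu$ is optimal among fully adaptive algorithms that know the domain and end points in advance. For $r>1$, or with a length constraint, our running time is only shown to be polynomial. Lemma 3.1 uses the positive lower bound on $F$, so the vanishing costs allowed in [17] are not covered. Finally, we have not tested the method numerically, and its logarithmic factors would need to be reduced before it could compete in practice.

## REFERENCES

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica, 2 (1987), pp. 195–208.

[2] M. Akian, S. Gaubert, and S. Liu, *A multi-level fast-marching method for the minimum time problem*, arXiv:2303.10705, 2023.

[3] M. Akian and S. Liu, *Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem*, arXiv:2407.06969, 2024.

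[4] L. Aleksandrov, A. Maheshwari, and J.-R. Sack, *Determining approximate shortest paths on weighted polyhedral surfaces*, J. ACM, 52 (2005), pp. 25–53.

[5] M. Sh. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), pp. 295–317.

[6] R. Borndörfer, F. Danecker, and M. Weiser, *Error bounds for discrete-continuous shortest path problems with application to free flight trajectory optimization*, arXiv:2204.05853, 2022.

[7] C. de Boor, *A Practical Guide to Splines*, revised ed., Springer, New York, 2001.

[8] R. B. Dial, *Algorithm 360: Shortest-path forest with topological ordering*, Comm. ACM, 12 (1969), pp. 632–633.

[9] S. Heinrich and E. Sindambiwe, *Monte Carlo complexity of parametric integration*, J. Complexity, 15 (1999), pp. 317–341.

[10] A. Kumar and A. Vladimirsky, *An efficient method for multiobjective optimal control and optimal control subject to integral constraints*, J. Comput. Math., 28 (2010), pp. 517–551.

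[11] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, 9 (1989), pp. 161–187.

[12] A. Lytchak and A. Yaman, *On Hölder continuous Riemannian and Finsler metrics*, Trans. Amer. Math. Soc., 358 (2006), pp. 2917–2926.

[13] X. Mao and A. Rubinstein, *Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time*, arXiv:2603.29702, 2026.

[14] R. J. McCann, B. Pass, and M. Warren, *Rectifiability of optimal transportation plans*, Canad. J. Math., 64 (2012), pp. 924–934.

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[16] J.-M. Mirebeau and Y. Mouheb, *A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity*, arXiv:2611.17947, 2026.

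[17] R. Muhandiramge, N. Boland, and S. Wang, *Convergent network approximation for the continuous Euclidean length constrained minimum cost path problem*, SIAM J. Optim., 20 (2009), pp. 54–77.

[18] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, Berlin, 1988.

[19] J. Rust, *Using randomization to break the curse of dimensionality*, Econometrica, 65 (1997), pp. 487–516.

[20] B. Schmitzer, *A sparse multi-scale algorithm for dense optimal transport*, arXiv:1510.05466, 2015.

[21] J. A. Sethian, *A fast marching level set method for monotonically advancing fronts*, Proc. Natl. Acad. Sci. USA, 93 (1996), pp. 1591–1595.

[22] J. N. Tsitsiklis, *Efficient algorithms for globally optimal trajectories*, IEEE Trans. Automat. Control, 40 (1995), pp. 1528–1538.
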